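# Sharp Width Bounds for Lifting Cyclic and Dihedral Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Karjol, Kashyap, Gopalan and Prathosh express cyclic and dihedral invariants of $k$ variables by copying the variables into a two-column matrix and applying a symmetric function of its rows. This works when the coordinates are distinct. We ask how large the matrix must be if ties are allowed, or if the symmetric function must be continuous on a closed cube. For the cyclic group, $N$ rows that each read $r$ coordinates must satisfy $Nr^3=\Omega(k^3)$, even to approximate cubic polynomials. We match this bound for every $k$ up to a factor $k^{o(1)}$, and up to a constant when $k$ has boundedly many distinct prime factors. With one row per group element, the optimal number of columns is therefore $k^{2/3+o(1)}$. For the dihedral group the exponent depends on the arithmetic of $k$. The optimal number of columns is $\Theta(k^{2/3})$ when $k$ is prime, and $\Theta(k^{3/4})$ when $k$ is six times a prime.

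## 1 Introduction

Permutation-invariant networks are simple and well understood (Zaheer et al., 2017), so it is attractive to reuse them for smaller symmetry groups. Karjol et al. (2024) do this by writing an invariant function as $\psi=\phi\circ\rho$. Here $\phi$ is symmetric in the rows of a matrix, and $\rho$ fills that matrix with input coordinates. For the cyclic group $\mathbb Z_k$ the rows are the pairs $(x_i,x_{i+1})$. For the dihedral group $D_{2k}$ the reversed pairs are added. The symmetry can be read off from the selected rows, which makes their discovery procedure interpretable.

Their unified theorem concerns the set $X\subset[0,1]^k$ of inputs with distinct coordinates. Their Theorem 1 states the cyclic case on the whole cube, but distinctness is needed there too. The inputs
$$(1,0,1,0,0,0)\quad\text{and}\quad(1,0,0,1,0,0)$$
have the same multiset of consecutive pairs and are not rotations of each other. Since $X$ is dense, such a collision also rules out uniform approximation on $X$ by continuous networks.

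One can repair the construction by adding rows or columns. We determine the cost of this repair.

### 1.1 Contributions

Let $w(G)$ be the least number of copied coordinates per row that suffices with one row per element of $G$ (see Section 2.2). Let $\omega=\omega(k)$ be the number of distinct prime factors of $k$. For any constant $C$, we have $C^{\omega}=k^{o(1)}$.

- We prove lower bounds that allow every row to be an arbitrary function of the coordinates it reads.
- We construct cyclic lifts that attain the lower bound up to a factor $C^\omega$, along the whole trade-off between rows and columns.
- We show that reflections cost only a constant factor for prime $k$, but a power of $k$ for almost all $k$.

| Group | Lower bound on $w$ | Upper bound on $w$ |
|---|---|---|
| $\mathbb Z_k$, every $k$ | $\Omega(k^{2/3})$ | $C^{\omega}k^{2/3}$ |
| $D_{2k}$, $k$ prime | $\Omega(k^{2/3})$ | $O(k^{2/3})$ |
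| $D_{2k}$, $k/6$ prime | $\Omega(k^{3/4})$ | $O(k^{3/4})$ |
| $D_{2k}$, a density-one set of $k$ | $\Omega(k^{3/4}/\log k)$ | $k^{7/8+o(1)}$ |

### 1.2 Related Work

#### 1.2.1 Invariant Architectures

Syed et al. (2026) prove lower bounds on the embedding dimension of Deep Sets and Janossy pooling. We bound a different resource, the number of coordinates read before pooling. Our lower bounds hold for every embedding dimension.

#### 1.2.2 Reconstruction from Windows

Recovering a sequence from its patterns on the translates of one window arises in sequencing with gapped probes (Preparata et al., 1999) and in shotgun identification on groups (Raymond et al., 2020). Those works treat random inputs, for which logarithmic windows suffice. We need to recover every input.

#### 1.2.3 Higher-Order Correlations

Grünbaum and Moore (1995) showed that correlations of order at most six determine a rational signal on $\mathbb Z_k$ up to rotation, and that order four suffices for odd $k$. See also Pebody (2004) and Agulnick and Busick-Warner (2026). Order three suffices for prime $k$ (Radcliffe and Scott, 1998) and some other odd $k$.

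Combined with the universal sets of Alon et al. (2009), these results give windows of size $O(k^{5/6})$ in general, $O(k^{3/4})$ for odd $k$, and $O(k^{2/3})$ in the special cases. We know of no better earlier bounds. This argument cannot give exponent $2/3$ in general, because three-point statistics fail on binary signals for every even $k\ge12$ (Keleti and Kolountzakis, 2006). For dihedral groups, Edidin and Katz (2024) recover generic signals from third-order invariants.

We borrow from Grünbaum and Moore the use of Galois conjugation and of sums of units. Our new ingredient is a family of small nonlinear filters whose three-point statistics, together with a thin set of four-point statistics, suffice for every $k$. Our lower bounds use the classical homometric pair $A+B$, $A-B$ (see Rosenblatt and Seymour, 1982). They also use a failure of the Helly property for cosets, a property that Domokos (2007) connected to separating invariants.

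## 2 Proposed Method

### 2.1 Mathematical Preliminaries

Coordinates are indexed by $\mathbb Z_k$. The cyclic group acts by $v\mapsto v+t$ and the dihedral group by $v\mapsto\pm v+t$. We write $(T^ax)_v=x_{v+a}$ and $\bar x_v=x_{-v}$.

**Definition 2.1.** An *$(N,r)$-lift* is a map $\rho=(\rho_1,\dots,\rho_N)$ on $[0,1]^k$ whose rows take values in a common set. Each row $\rho_j$ depends only on a set of at most $r$ coordinates, called its *scope*.

**Definition 2.2.** A lift is *$G$-invariant* if its multiset of rows is constant on $G$-orbits. It is *exact* if this multiset also separates distinct orbits.

Thus $\rho$ is exact precisely when the functions $\phi\circ\rho$, with $\phi$ symmetric, are all the $G$-invariant functions and no others.

**Definition 2.3.** For a *window* $W\subseteq\mathbb Z_k$, the *window lift* has one row $(x_{g(s)})_{s\in W}$ for each $g\in G$.

The lifts of Karjol et al. are the case $W=\{0,1\}$.

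### 2.2 Problem statement

For which $(N,r)$ does an exact lift exist? In particular, what is the least size $w(G)$ of a window whose lift is exact?

### 2.3 Bounds and constructions

Complete proofs are in the Appendix. We begin with the cyclic group.

**Theorem 1 (Cyclic lower bound).** *Let $k\ge6$, and let $\rho$ be a $\mathbb Z_k$-invariant $(N,r)$-lift with*
$$Nr(r-1)(r-2)<\tfrac12k(k-1)(k-5).$$
*There is a three-element set $E$ such that $\psi(x)=\sum_v\prod_{s\in E}x_{v+s}$ satisfies*
$$\sup_{x\in[0,1]^k}|\psi(x)-\phi(\rho(x))|\ge\tfrac12$$
*for every symmetric $\phi$. If $\phi\circ\rho$ is continuous, the supremum may be taken over $X$.*

*Proof. (Sketch)* A triple and its mirror image have the same differences. They can be distinguished only if some row reads all three points of one of them.

**Theorem 2 (Cyclic construction).** *There is an absolute constant $C$ such that, for every $k\ge2$:*

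a) *$w(\mathbb Z_k)\le C^\omega k^{2/3}$.*

b) *If $C^\omega\le r\le k^{2/3}$, there is an exact $(N,r)$-lift with $Nr^3\le C^\omega k^3$. Each of its rows consists of copied coordinates and one constant label.*

*Proof. (Sketch)* A small filter isolates each Fourier component of maximal order. An argument modulo $2$ shows that a local quadratic function of this component contains the doubled frequency. Three-point statistics of these functions then determine the component up to a shift. Finally, the shifts of different components are matched one prime at a time.

We next turn to reflections.

**Theorem 3 (Dihedral lower bounds).** *Let $\rho$ be an exact $(N,r)$-lift for $D_{2k}$.*

a) *For all sufficiently large $k$, we have $Nr^3\ge k^3/200$.*

b) *Let $h\mid k$ have at least two distinct prime factors, and let $k\ge56h$. Then $Nr^4\ge k^4/(64h^2)$. In particular, $w(D_{2k})\ge k^{3/4}/(4\sqrt h)$.*

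*Proof. (Sketch)* For (b), we build two inequivalent inputs from four independently placed pieces. They become equivalent when any one piece is erased, so some row must meet all four pieces.

Since $\sum_p1/p$ diverges, almost every $k$ has two distinct prime factors below $\log k$. This gives the last lower bound in the table.

**Theorem 4 (Dihedral constructions).**

a) *If $k$ is an odd prime, then $w(D_{2k})=O(k^{2/3})$.*

b) *If $k=hP$, where $P\nmid h$ is an odd prime, then $w(D_{2k})=O(hP^{3/4})$.*

c) *For every $k$, we have $w(D_{2k})\le k^{7/8+o(1)}$.*

*Proof. (Sketch)* For (a) and (b), three-point statistics align the inputs modulo the prime, and four-point statistics fix a common orientation. Part (c) reduces to the proof of Theorem 2.

Exactness also gives regularity of $\phi$ on the closed cube.

**Proposition 5.** *Let $\rho$ be an exact window lift for $G$. Every continuous $G$-invariant $\psi$ equals $\phi\circ\rho$ for a continuous symmetric $\phi$. If $\psi$ is $L$-Lipschitz in the sup norm, then $\phi$ can be chosen $2kL$-Lipschitz.*

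## 3 Discussion

**Selection matrices.** No invariant selection of pairs of coordinates is exact for $\mathbb Z_k$ when $k\ge6$, however many rows it has. The unified architecture of Karjol et al. has $k^2$ selectable rows on $k$ inputs. With that many rows, the optimal scope size for $\mathbb Z_k$ is $k^{1/3+o(1)}$.

**Receptive fields.** Consider a shift-equivariant network in which each output position depends on $r$ inputs. It is an invariant $(k,r)$-lift, whatever its depth or number of channels. Followed by global pooling, it can be universal for continuous shift-invariant functions only if $r=\Omega(k^{2/3})$. Theorem 2 supplies a sparse receptive field of size $k^{2/3+o(1)}$ that loses no information about the orbit.

## 4 Limitations and Conclusion

We have determined the cyclic exponent for all $k$, and shown that the dihedral exponent takes both values $2/3$ and $3/4$. We do not know whether the factor $C^\omega$ is necessary, or whether $w(D_{2k})\le k^{3/4+o(1)}$ always holds. Our bounds concern worst-case error. They do not restrict average error under a density, or lifts whose rows are dense linear forms.

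# Supplementary Materials

## 5 Appendix: Complete Proofs

A set $U\subseteq\mathbb Z_n$ is *$j$-universal* if it contains a translate of every set of at most $j$ elements. We use the following result.

**Fact (Alon et al., 2009, Theorem 1.3(a)).** For each fixed $j$, the group $\mathbb Z_n$ has a $j$-universal set of size $O(n^{1-1/j})$.

### 5.1 Proof of Theorem 1

Regard the multiset of rows as an element $\Lambda(x)=\sum_j[\rho_j(x)]$ of the free abelian group on the row values.

**Lemma 1.** *Let $\rho$ be $\mathbb Z_k$-invariant, and let $E,E'\subseteq\mathbb Z_k$ have the same multiset of differences. If no scope contains three points of $E$ or three points of $E'$, then $\Lambda(1_E)=\Lambda(1_{E'})$.*

*Proof.* Put $\mu(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\Lambda(1_{S'})$, so that $\Lambda(1_E)=\sum_{S\subseteq E}\mu(S)$. A row whose scope omits a point of $S$ contributes zero to $\mu(S)$. Hence only sets of size at most two contribute, for both $E$ and $E'$. Since $\mu$ is translation invariant, their total depends only on the multiset of differences. ∎

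Call a three-element set $E$ *scalene* if $-E$ is not a translate of $E$. If $E=t-E$, the involution $v\mapsto t-v$ fixes exactly one point of $E$, because $2v=t$ has at most two solutions. Then $E=\{v-a,v,v+a\}$. The number of scalene sets is therefore at least
$$\binom k3-\frac{k(k-1)}2=\frac{k(k-1)(k-5)}6>2N\binom r3.$$
So there is a scalene $E$ such that neither $E$ nor $-E$ lies in a scope. By Lemma 1, $\phi\circ\rho$ takes the same value at $1_E$ and $1_{-E}$. But $\psi(1_E)\ge1$ and $\psi(1_{-E})=0$. The last assertion follows from the density of $X$. ∎

### 5.2 Proof of Theorem 2

Only finitely many values occur in two given inputs $x,y$. An injective relabelling of these values preserves both equality of window lifts and equivalence under the group. We may therefore assume that $x$ and $y$ are integer valued.

#### Fourier notation

Write $\zeta_m=e^{2\pi i/m}$, and let $\nu_p$ be the $p$-adic valuation. For a character $\chi$ of $\mathbb Z_k$, put $\hat f(\chi)=\sum_vf(v)\overline{\chi(v)}$. The *spectrum* of $f$ is the support of $\hat f$.

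For $m\mid k$, say that $f$ has *level $m$* if it is rational valued and every character in its spectrum has order $m$. Such an $f$ is $m$-periodic. If $m$ is even, it satisfies $T^{m/2}f=-f$.

For a unit $u$ modulo $m$, let $\sigma_u$ be the automorphism $\zeta_m\mapsto\zeta_m^u$ of $\mathbb Q(\zeta_m)$. If $f$ is rational and $\chi$ has order $m$, then $\sigma_u\hat f(\chi)=\hat f(\chi^u)$. Thus the spectrum of a rational function contains all characters of a given order or none of them.

Define
$$\Delta_m=\prod_{p\mid m}(1-T^{s_p}),\qquad s_p=k/p^{\nu_p(k)-\nu_p(m)+1}.$$
We have $\chi(s_p)=1$ exactly when $\nu_p(\operatorname{ord}\chi)<\nu_p(m)$. So $\Delta_m$ removes from a spectrum precisely the characters whose order is not a multiple of $m$. Let $Q_m$ be the set of subset sums of the $s_p$. It contains $0$ and has at most $2^\omega$ elements.

#### Three nonvanishing lemmas

**Lemma 2.** *Let $d$ be the odd part of $m$, and let $f:\mathbb Z_m\to\mathbb Q(i)$ be nonzero. If every character in the spectrum of $f$ has order divisible by $d$, then so does some character in the spectrum of $f^2$.*

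*Proof.* Rescale $f$ so that its values lie in $\mathbb Z[i]$ and are not all divisible by $1+i$. The operator
$$\Pi=\prod_{p\mid d}\Big(p-\sum_{j=0}^{p-1}T^{jm/p}\Big)$$
has integer coefficients. It multiplies the characters of order divisible by $d$ by the odd number $\prod_{p\mid d}p$, and annihilates all other characters. Since $\mathbb Z[i]/(1+i)=\mathbb F_2$,
$$\Pi(f^2)\equiv\Pi f\equiv f\not\equiv0\pmod{1+i}.\qquad∎$$

**Lemma 3.** *Let $m$ be even, and let $g\ne0$ have level $m$. For some $b\in\{0,\lfloor m/4\rfloor\}$, the spectrum of $g\cdot T^bg$ contains a character of order $m/2$.*

*Proof.* Work on $\mathbb Z_m$. If $m/2$ is odd, apply Lemma 2 to $g$ and note that $g^2$ is $(m/2)$-periodic.

If $4\mid m$, put $f=g+iT^{m/4}g\neq0$. Then $T^{m/4}f=-if$, so $T^{m/4}f^2=-f^2$. The character $\chi$ supplied by Lemma 2 therefore satisfies $\chi(m/4)=-1$. Its order is also divisible by the odd part of $m$, so it equals $m/2$. Finally,
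$$f^2=g^2-T^{m/4}(g^2)+2i\,g\cdot T^{m/4}g,$$
so $\chi$ lies in the spectrum of $g^2$ or of $g\cdot T^{m/4}g$. ∎

**Lemma 4.** *Let $g\ne0$ have level $n$. Let $c\mid n$, and let $p$ be a prime dividing $c$ but not $n/c$. There are $g'\in\{g,T^{n/p}g,g^2\}$ and a multiple $\kappa$ of $c$ such that the spectrum of $g\cdot T^\kappa g'$ contains a character $\xi$ with*
$$p^{\nu_p(c)}\mid\operatorname{ord}\xi\mid c.$$

*Proof.* Work on $\mathbb Z_n$, put $d=n/c$, and define
$$f^\natural(v)=\sum_{j\bmod d}f(v+jc)\zeta_d^{-j}.$$
Then $T^cf^\natural=\zeta_df^\natural$. So $z=g^\natural\,\overline{(g')^\natural}$ is $c$-periodic. It is also a linear combination of translates of the functions $g\cdot T^\kappa g'$. It suffices to choose $g'$ so that $T^{n/p}z\ne z$, since the spectrum of $z$ then contains a character with $\xi(c)=1$ and $\xi(n/p)\ne1$.

At the character $v\mapsto\zeta_n^v$, the Fourier coefficient of $g^\natural$ is $d$ times that of $g$, and so is nonzero. Fix $v$ with $g^\natural(v)\ne0$.

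*Case 1: $p$ is odd.* Suppose that both $g'=g$ and $g'=T^{n/p}g$ fail. Along the coset $v+\langle n/p\rangle$, the function $g^\natural$ then has constant modulus and a constant ratio $\lambda$ between successive values. We have $\lambda^p=1$ and $\lambda\in\mathbb Q(\zeta_d)$. As $p\nmid2d$, this forces $\lambda=1$, so $g^\natural$ is a nonzero constant on the coset. But characters of order $n$ sum to zero on every coset of $\langle n/p\rangle$, and hence so does $g^\natural$. This is a contradiction.

*Case 2: $p=2$.* Here $d$ is odd. The function $j\mapsto g(v+jc)$ on $\mathbb Z_d$ is nonzero and has level $d$. By Lemma 2, the spectrum of its square contains one character of order $d$, and hence all of them. Thus $(g^2)^\natural(v)\ne0$. Taking $g'=g^2$ gives $z\ne0$ and $T^{n/2}z=-z$. ∎

#### The windows

A *rule with footprint $F$* is a rational-valued function $f$ of the coordinates in $F$. Its *output* on $x$ is the function $f_x(v)=f(T^vx)$. If $x,y$ have the same cyclic lift for a window containing a translate of $F$, then $\sum_vf_x(v)=\sum_vf_y(v)$.

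For $m\mid k$, put $m_0=m$ and $m_{j+1}=m_j/\gcd(m_j,2)$. Define the sumset
$$F_m=Q_{m_0}+Q_{m_1}+Q_{m_2}+\{0,\lfloor m_0/4\rfloor\}+\{0,\lfloor m_1/4\rfloor\}+\big(\{0\}\cup\{m/p:p\mid m\}\big).$$
Then $|F_m|\le4\cdot16^\omega$.

For $m,n\mid k$, put $c=\gcd(m,n)$ and $\ell=\operatorname{lcm}(m,n)$. Using the Fact, choose integer representatives $A$ of a 3-universal set in $\mathbb Z_c$, and $B$ of a 2-universal set in $\mathbb Z_{\ell/c}$. Set
$$W_{m,n}=A+cB+(F_m\cup F_n)\subseteq\mathbb Z_k.$$
Since $c\ell=mn$ and $\ell\le k$,
$$|A||B|=O\big(c^{2/3}(\ell/c)^{1/2}\big)=O\big((mn)^{1/6}k^{1/3}\big).$$
Also $\sum_{m\mid k}m^{1/6}\le k^{1/6}\prod_{p\mid k}(1-p^{-1/6})^{-1}\le10^\omega k^{1/6}$. Therefore
$$\sum_{m,n\mid k}|A||B|=O(100^\omega k^{2/3}).\tag{1}$$
So $W=\bigcup_{m,n}W_{m,n}$ has the size required in (a). Assume from now on that $x$ and $y$ have the same $W$-lift.

**Lemma 5.** *Let $f,f'$ be rules with footprint $F_m$ whose outputs on $x$ and $y$ are $m$-periodic. Each of the following sums takes the same value for $z=x$ and $z=y$.*

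i) *$\sum_vf_z(v+a)f'_z(v+a')e_z(v+b)$, for any rule $e$ with footprint $F_m$ and any $a,a',b$.*

ii) *$\sum_vf_z(v+a_1)f'_z(v+a_2)e_z(v+b_1)e'_z(v+b_2)$, whenever $b_1\equiv b_2\pmod c$ and $e,e'$ have footprint $F_n$ and $n$-periodic outputs on $x$ and $y$.*

*Proof.* Both sums are unchanged by a common translation of the offsets.

The first sum depends only on the offsets modulo $m$, because adding $m$ to $b$ is the same as subtracting $m$ from $a$ and $a'$. We may therefore move all three offsets into the set $A$ belonging to $W_{m,m}$. The summand then has footprint in $W_{m,m}$.

For the second sum, translate so that $a_j=\alpha_j+c\lambda_j$ and $b_j=\beta+c\mu_j$, with $\alpha_1,\alpha_2,\beta\in A$. The numbers $m/c$ and $n/c$ are coprime, with product $\ell/c$. Choose $\tau_j$ congruent to $\lambda_j$ modulo $m/c$ and to $\mu_j$ modulo $n/c$. By periodicity we may replace both $\lambda_j$ and $\mu_j$ by $\tau_j$, and only $\tau_j\bmod\ell/c$ matters. A further common translation by a multiple of $c$ puts $\tau_1,\tau_2$ in $B$. The summand now has footprint in $W_{m,n}$. ∎

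Taking the Fourier transform of (i) in the offsets shows that
$$\hat f_z(\chi_1)\,\hat f'_z(\chi_2)\,\hat e_z(\chi_3)\ \text{ agrees for }z=x,y\ \text{ whenever }\chi_1\chi_2\chi_3=1.\tag{2}$$
With $e=1$ this gives $|\hat f_x|=|\hat f_y|$. In particular, taking $m=k$, the inputs $x$ and $y$ have the same spectrum. Let $\mathcal M$ be the set of orders in this spectrum that are maximal under divisibility.

#### Reconstruction

**Step 1: Each maximal component is shifted.** Fix $m\in\mathcal M$. Let $g_0$ be the rule with output $\Delta_mz$ on $z$. Its outputs on $x$ and $y$ are nonzero and have level $m$. For $j=0,1$ define
$$g_{j+1}=\begin{cases}g_j,&m_j\text{ odd},\\ \Delta_{m_{j+1}}(g_j\cdot T^bg_j),&m_j\text{ even}.\end{cases}$$
Here $b$ is chosen by Lemma 3 for the output on $x$, and the same $b$ is used for $y$. All three rules have footprint $F_m$. When $m_j$ is even, the outputs of $g_j\cdot T^bg_j$ are $m_{j+1}$-periodic. Hence $g_{j,x}$ and $g_{j,y}$ have level $m_j$, and $g_{j,x}\ne0$.

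Fix $\chi$ of order $m$. Then $\chi^{2^j}$ has order $m_j$, so we may define
$$\alpha_j=\hat g_{j,y}(\chi^{2^j})\big/\hat g_{j,x}(\chi^{2^j})\in\mathbb Q(\zeta_m).$$
By (2), every Galois conjugate of $\alpha_j$ has modulus one.

We need an elementary observation. A residue modulo $m$ is a sum $u+u'$ of two units, unless $m$ is even and the residue is odd. In that case it equals $u+2u'$ with $u,u'$ units. To see this, choose $u'$ odd and, modulo each odd prime factor of $m$, avoid zero and the one value that makes $u$ zero.

Write $4\equiv u+u'$ with $u,u'$ units. Apply (2) to $(g_0,g_0,g_1)$ at $(\chi,\chi,\chi^{-2})$, to $(g_1,g_1,g_2)$ at $(\chi^2,\chi^2,\chi^{-4})$, and to $(g_0,g_0,g_2)$ at $(\chi^u,\chi^{u'},\chi^{-4})$. We get
$$\alpha_1=\alpha_0^2,\qquad\alpha_2=\alpha_1^2,\qquad\alpha_2=\sigma_u(\alpha_0)\sigma_{u'}(\alpha_0).$$
Let $V$ be the largest absolute value of a valuation of $\alpha_0$ at a prime ideal of $\mathbb Q(\zeta_m)$. These equations give $4V\le2V$, so $V=0$. Thus $\alpha_0$ is an algebraic integer whose conjugates all have modulus one. By Kronecker's theorem it is a root of unity, so $\alpha_0=\pm\zeta_m^s$ for some $s$.

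If $m$ is even, then $\alpha_0^m=1$. If $m$ is odd, then $\sigma_2(\alpha_0)=\alpha_1=\alpha_0^2$ is an $m$-th root of unity, and again $\alpha_0^m=1$. So $\alpha_0=\chi(t_m)$ for some $t_m$. Galois conjugation now gives
$$g_{0,y}=T^{t_m}g_{0,x},\qquad g_{1,y}=T^{t_m}g_{1,x}.\tag{3}$$

**Step 2: The shift extends to all divisors of $m$.** Let $e$ be any rule for which the sums in Lemma 5(i) agree when $(f,f')=(g_0,g_0)$ and when $(f,f')=(g_0,g_1)$. Let $\xi$ have order dividing $m$. By the observation, $\xi^{-1}=\chi^u\chi^{2^ju'}$ for some $j\in\{0,1\}$ and units $u,u'$. The coefficients $\hat g_{0,x}(\chi^u)$ and $\hat g_{j,x}(\chi^{2^ju'})$ are nonzero. Cancelling them in (2), with the help of (3), gives
$$\hat e_y(\xi)=\xi(t_m)\hat e_x(\xi)\qquad\text{whenever }\operatorname{ord}\xi\mid m.\tag{4}$$
In particular, $\hat y(\xi)=\xi(t_m)\hat x(\xi)$ for these $\xi$.

**Step 3: The shifts are compatible.** Let $m,n\in\mathcal M$, and let $p$ be a prime dividing $c=\gcd(m,n)$. By symmetry assume $\nu_p(n)\le\nu_p(m)$, so that $p\nmid n/c$.

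Let $g$ be the rule with output $\Delta_nz$. Lemma 4, applied to $g_x$, gives a rule $e=g\cdot T^\kappa g'$ and a character $\xi$ in the spectrum of $e_x$. The rules $g,g'$ have footprint $F_n$ and $n$-periodic outputs, and $c\mid\kappa$. By Lemma 5(ii), Step 2 for $m$ applies to $e$, so (4) holds at $\xi$. On the other hand, (3) for $n$ gives $e_y=T^{t_n}e_x$. Hence $\xi(t_m)=\xi(t_n)$, which implies
$$t_m\equiv t_n\pmod{p^{\nu_p(c)}}.$$

**Step 4: Conclusion.** The congruences $t\equiv t_m\pmod m$, for $m\in\mathcal M$, are pairwise compatible. By the Chinese remainder theorem they have a common solution $t$. Every order in the spectrum divides a member of $\mathcal M$, so Step 2 gives $y=T^tx$. This proves (a).

#### More rows and fewer columns

Each use of $W_{m,n}$ in Lemma 5 involves at most three elements of $A$ and two of $B$. We may split $W$ into smaller windows as long as each such configuration survives in one of them. Each row is labelled by its window, so the multisets for different windows can be told apart.

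Put $D=48\cdot16^\omega$ and $R_{m,n}=D|A||B|\ge|W_{m,n}|$. By (1), we have $\sum R_{m,n}\le R:=C_1^\omega k^{2/3}$ for a constant $C_1\geq1$. Let $D\le r\le R$ and $q=\lfloor r/D\rfloor$.

The windows with $R_{m,n}\le r$ can be merged greedily into at most $1+2R/r$ windows of size at most $r$.

If $R_{m,n}>r$, cut $A$ into blocks of size at most $r_1=\min(q,|A|)$, and $B$ into blocks of size at most $r_2=\lfloor q/r_1\rfloor$. Form a window from each choice of three blocks of $A$ and two blocks of $B$, allowing repetition. Each has size at most $6r_1r_2|F_m\cup F_n|\le r$. Their number is at most
$$\big(\lceil|A|/r_1\rceil\,\lceil|B|/r_2\rceil\big)^3\le(1+2|A||B|/q)^3\le(5R_{m,n}/r)^3.$$
In total there are at most $128(R/r)^3$ windows, each contributing $k$ rows. This proves (b). ∎

### 5.3 Proof of Theorem 3

**Part (a).** Choose $a_1,a_2,a_3,b_1,b_2,b_3$ independently and uniformly in $\mathbb Z_k$. Put $E=\{a_i+b_j\}$ and $E'=\{a_i-b_j\}$. With probability $1-O(1/k)$ both sets have nine elements, and then they have the same multiset of differences.

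Suppose that a map $v\mapsto\varepsilon v+t$, with $\varepsilon=\pm1$, takes $E'$ to $E$. For some permutation $(i,j)\mapsto(i',j')$ of the index pairs, the nine integer linear forms
$$a_i+b_j-\varepsilon(a_{i'}-b_{j'})$$
then take the same value. They are not all the same form, because their sum is $6\sum a_i$ or $6\sum b_j$, which is not nine times an integer form. Two different forms among them agree with probability $O(1/k)$. There are boundedly many signs and permutations, so $E$ and $E'$ are inequivalent with probability $1-O(1/k)$.

Any three edges of $K_{3,3}$ form a forest. Hence any three of the variables $a_i+b_j$ are independent and uniform, and the same holds for $a_i-b_j$. The probability that some scope contains three points of $E$ or three of $E'$ is at most $2\binom93N(r/k)^3$. By Lemma 1, exactness forces $168N(r/k)^3\ge1-O(1/k)$.

**Part (b).** Write the subgroup of order $h$ as $H=A\oplus B$, with both summands nontrivial. Fix nonzero $\eta\in A$ and $\theta\in B$. Choose $a_1,\dots,a_4$ independently and uniformly in $\mathbb Z_k$.

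With probability at least $1-28h/k\ge1/2$, none of the elements $a_i\pm a_j$ (for $i<j$) and $4a_j$ lies in $H$. The eight cosets $\pm a_j+H$ are then distinct. Let $x$ and $y$ equal $j/4$ on piece $j$ below, and zero elsewhere.

| Piece | In $x$ | In $y$ | Map taking $x$ to $y$ once this piece is erased |
|---|---|---|---|
| 1 | $\{a_1,-a_1\}+B$ | same | $v\mapsto v-\eta$ |
| 2 | $\{a_2,\eta-a_2\}+B$ | $\{a_2-\eta,-a_2\}+B$ | $v\mapsto v$ |
| 3 | $\{a_3,-a_3\}+A$ | same | $v\mapsto\theta-v$ |
| 4 | $\{a_4,\theta-a_4\}+A$ | same | $v\mapsto-v$ |

The inputs are inequivalent. Suppose that $v\mapsto\varepsilon v+t$ takes $x$ to $y$. It preserves $\{a_1,-a_1\}$ modulo $H$, and $4a_1\notin H$, so $t\in H$. If $\varepsilon=1$, piece 1 gives $t\in B$, and piece 2 then gives $\eta\in B$. If $\varepsilon=-1$, piece 3 gives $t\in A$, and piece 4 then gives $\theta\in A$. Both conclusions are false.

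For $J\subseteq\{1,2,3,4\}$, let $x_J$ and $y_J$ retain only the pieces in $J$. The last column of the table shows that $\Lambda(x_J)=\Lambda(y_J)$ for every proper subset $J$. If no scope meets all four pieces of $x$, then cancellation row by row gives
$$\sum_J(-1)^{|J|}\Lambda(x_J)=0.$$
If the same holds for $y$, then $\Lambda(x)=\Lambda(y)$, contradicting exactness.

So some scope meets all four pieces of $x$ or all four pieces of $y$. By independence, a fixed scope does so with probability at most
$$2(2r|B|/k)^2(2r|A|/k)^2=32h^2r^4/k^4.$$
Therefore $32Nh^2r^4/k^4\ge1/2$. Taking $N=2k$ gives the bound on $w(D_{2k})$. ∎

### 5.4 Proof of Theorem 4

As before, assume that $x,y$ are integer valued. The dihedral window lift of $x$ is the union of the cyclic window lifts of $x$ and $\bar x$.

**Parts (a) and (b).** Write $\mathbb Z_k=H\times\mathbb Z_P$ with $|H|=h$, where $h=1$ in (a). View $x$ as a sequence of *slices* $x_v\in\mathbb Z^H$, for $v\in\mathbb Z_P$. Let $U\subseteq\mathbb Z_P$ be $j$-universal, with $j=3$ in (a) and $j=4$ in (b). Take
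$$W=H\times(U+\{-2,\dots,2\}),$$
and suppose that $x,y$ have the same dihedral $W$-lift.

A *slice rule* is a rational-valued function of the slices that is invariant under translating them all by the same element of $H$. Its output $f_x(v)=f(T^vx)$ is a function on $\mathbb Z_P$. Its mirror is $f^*(x)=f(\bar x)$, so that $f_{\bar x}(v)=f^*_x(-v)$. If $f$ reads only slices in a union of $j$ intervals of five points, then
$$\sum_v(f_x+f_{\bar x})(v)=\sum_v(f_y+f_{\bar y})(v).\tag{5}$$
This remains true when $x$ or $y$ is rotated or reflected. We index Fourier coefficients by $\mathbb Z_P$. By Galois conjugation, a rational function on $\mathbb Z_P$ is constant as soon as its coefficient at one nonzero frequency vanishes.

**Step 1: Equal slices.** Suppose that all slices of $x$ are equal. Applying (5) to the indicator of $z_0\ne z_1$ shows that the same holds for $y$. Rules reading one slice then show that $x$ and $y$ are equivalent.

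Assume now that the slices of $x$ are not all equal. We claim that
$$\text{for every }a\ne0,\text{ the }H\text{-orbit of }(x_v,x_{v+a})\text{ is not constant in }v.\tag{6}$$
If it were constant, there would be an $\eta\in H$ with $x_{v+a}=T^\eta x_v$ for all $v$. Then $P\eta$ fixes every slice. Since $P\nmid h$, so does $\eta$, and all slices are equal.

**Step 2: Alignment modulo $P$.** There is a rule $f=f^*$ reading only the slices $-2,\dots,2$ for which $f_x$ is nonconstant. If $h=1$, take $f(z)=z_0$. In general, (6) gives a rule $e$ on the slices $0,1$ with $e_x$ nonconstant. If $(e+e^*)_x$ is nonconstant, take $f=e+e^*$. Otherwise $d=e-e^*$ has nonconstant output, and we take $f(z)=d(Tz)-d(T^{-1}z)$.

Put $\beta_z=\hat f_z(1)^2\,\overline{\hat f_z(2)}$. We have $\hat f_{\bar z}=\overline{\hat f_z}$. Applying (5) to products of at most three translates of $f$ shows that $f_x,f_y$ have the same mean, that $|\hat f_x|=|\hat f_y|$, and that $\operatorname{Re}\beta_x=\operatorname{Re}\beta_y$. After reflecting $y$ if necessary, $\beta_y=\beta_x$.

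The ratio $\alpha=\hat f_y(1)/\hat f_x(1)$ now satisfies $\sigma_2(\alpha)=\alpha^2$. Iterating shows that $\alpha$ is a root of unity of odd order in $\mathbb Q(\zeta_P)$, so $\alpha^P=1$. After rotating $y$, we have $f_y=f_x$. This proves (a).

**Step 3: A common orientation.** We show that, after possibly further rotations and reflections, $e_x-e_y$ is constant for every rule $e$ that reads two slices. Put
$$\gamma=\hat f_x,\qquad\delta^+=\hat e_x(2)-\hat e_y(2),\qquad\delta^-=\hat e_{\bar x}(2)-\hat e_{\bar y}(2).$$
Applying (5) to $e$ times one or two translates of $f$ gives
$$\delta^+\overline{\gamma(2)}+\delta^-\gamma(2)=0,\qquad\delta^+\overline{\gamma(1)}^{\,2}+\delta^-\gamma(1)^2=0.$$
The determinant is $2i\operatorname{Im}\beta_x$. If it is nonzero, then $\delta^+=0$, as required.

Suppose instead that $\beta_x$ is real. The argument of Step 2 shows that $f_{\bar x}$ is a translate of $f_x$. Since $P$ is odd, we can rotate $x$ and $y$ together so that $f_x$ is even. Then $\gamma(2)$ is real and nonzero, so $\delta^++\delta^-=0$. Thus $\hat e_z(2)+\hat e_{\bar z}(2)$ agrees for $z=x,y$.

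Put $d_z(e)=\hat e_z(2)-\hat e_{\bar z}(2)$. Apply (5) to products of translates of two such rules $e,e'$, and subtract the contribution of the sums just matched. This gives
$$d_x(e)\overline{d_x(e')}=d_y(e)\overline{d_y(e')}.$$
Since $d_z(e^*)=-\overline{d_z(e)}$, replacing $e'$ by its mirror yields $d_x(e)d_x(e')=d_y(e)d_y(e')$. Hence $d_y=\pm d_x$, with one sign for all $e$. Reflect $y$ if that sign is negative. Then $\hat e_x(2)=\hat e_y(2)$ for every $e$, as required.

**Step 4: Alignment in $H$.** Fix $v$ and $a\ne0$. Let $e(z)$ be the indicator that $(z_0,z_a)$ lies in the $H$-orbit of $(x_v,x_{v+a})$. By (6), $e_x$ takes both values $0$ and $1$. The constant $e_x-e_y$ is therefore zero, and $e_y(v)=1$.

So the sets $\{\eta\in H:y_v=T^\eta x_v\}$, for $v\in\mathbb Z_P$, are pairwise intersecting cosets in the cyclic group $H$. By the Chinese remainder theorem they have a common element $\eta$. Then $y=T^\eta x$, which proves (b).

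**Part (c).** Let $F=\bigcup_{m\mid k}F_m$, so that $|F|=k^{o(1)}$. Take $W=U+F$, where $U$ is 8-universal in $\mathbb Z_k$. Let $M(z)$ be the vector of all sums $\sum_vf_z(v)$, where the footprint of $f$ lies in a union of four translates of $F$.

A product of two entries of $M(z)$ equals $\sum_t\sum_vf_z(v)f'_z(v+t)$. Hence the dihedral $W$-lift of $z$ determines both
$$M(z)+M(\bar z)\qquad\text{and}\qquad M(z)^{\otimes2}+M(\bar z)^{\otimes2}.$$
It therefore determines $M(z)-M(\bar z)$ up to sign. If $x,y$ have the same lift, then $M(y)=M(x)$ or $M(y)=M(\bar x)$. The entries of $M$ include all the sums in Lemma 5, which are the only data used in the reconstruction of Section 5.2. So $y$ is a rotation of $x$ or of $\bar x$. ∎

### 5.5 Proof of Proposition 5

The lift induces a continuous injection from the compact space $[0,1]^k/G$ into the space of matrices modulo row permutations. It is thus a homeomorphism onto a closed set, and Tietze's extension theorem gives a continuous $\phi$.

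Let $d$ be the sup distance between matrices, minimized over row permutations, and let $\epsilon=d(\rho(x),\rho(y))$. Among the at most $2k$ values occurring in $x$ and $y$, join any two that differ by at most $\epsilon$. Each connected class has diameter at most $2k\epsilon$. Replace every value by the least member of its class. The resulting inputs have the same multiset of rows, so they lie in the same orbit. Hence $\min_{g\in G}\|y-gx\|_\infty\le2k\epsilon$. The McShane extension
$$\phi(M)=\inf_x\big(\psi(x)+2kL\,d(M,\rho(x))\big)$$
is therefore symmetric, is $2kL$-Lipschitz, and satisfies $\phi\circ\rho=\psi$. ∎
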